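# A SHORT PROOF OF TALAGRAND'S ENTROPY BOUND FOR CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Talagrand's bound on the Koltchinskii–Pollard entropy of a uniformly bounded class in terms of its shattering function, in the sharper form due to Mendelson and Vershynin. The proof consists of one minimization and one integration. The same method bounds the entropy of an arbitrary class by an integral of its shattering function.

*AMS subject classifications.* Primary 60F17; secondary 60C05.
*Key words and phrases.* Shattering, combinatorial dimension, metric entropy.

**1. Introduction.** Limit theorems that hold uniformly over a class $\mathcal F$ of real functions on a set $\Omega$, and uniformly over the law of the observations, are commonly derived from bounds on the Koltchinskii–Pollard entropy $\log D(\varepsilon,\mathcal F)$. Here $D(\varepsilon,\mathcal F)$ is the supremum of the cardinalities of the finite sets $A\subset\mathcal F$ that are *$\varepsilon$-separated* for some finitely supported probability $\gamma$, in the sense that

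$$\int (f-g)^2\,d\gamma\ge\varepsilon^2\qquad\text{for all distinct } f,g\in A.$$

For indicators of sets, Dudley [5] bounded this entropy by means of the Vapnik–Chervonenkis dimension. For functions one needs a dimension at each scale.

DEFINITION 1.1. A finite set $F\subset\Omega$ is *$t$-shattered* by a nonempty class $\mathcal F$ if there are levels $(h(x))_{x\in F}$ such that, for every $G\subset F$, some $f\in\mathcal F$ satisfies $f\le h$ on $G$ and $f\ge h+t$ on $F\setminus G$. The *shattering function* $S_{\mathcal F}(t)$ is the supremum of the cardinalities of such sets.

Our purpose is to give a simple proof of the following result ([13], Theorem 1.5), which originates in [12].

THEOREM 1.2 (Talagrand). *Let $\mathcal F$ be uniformly bounded, with diameter $\Delta$ in the uniform norm. Suppose that $S_{\mathcal F}\le\xi$, where $\xi$ is continuous, positive and nonincreasing on $(0,\infty)$ and, for some $\alpha\ge1$,*

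$$\frac12\Big(\frac xy\Big)^{\alpha}\le\frac{\xi(y)}{\xi(x)}\le2\Big(\frac xy\Big)^{1/\alpha},\qquad 0<x<y.\tag{1.1}$$

*Then, with $K$ depending only on $\alpha$,*

$$\log D(\varepsilon,\mathcal F)\le\xi(\varepsilon)\Big(\log\frac{4\Delta}{\varepsilon}\Big)^K,\qquad 0<\varepsilon<\Delta.\tag{1.2}$$

We prove a stronger statement, which apart from the numerical constants is the theorem of Mendelson and Vershynin [9].

THEOREM 1.3. *If $\mathcal F$ is uniformly bounded, with diameter $\Delta$ in the uniform norm, then*

$$\log D(\varepsilon,\mathcal F)\le4\,S_{\mathcal F}\Big(\frac{\varepsilon}{20}\Big)\log\frac{40\Delta}{\varepsilon},\qquad 0<\varepsilon<\Delta.\tag{1.3}$$

PROOF OF THEOREM 1.2. Put $\ell=\log(4\Delta/\varepsilon)\ge\log4>1$. We have $\log(40\Delta/\varepsilon)\le3\ell$ and, by (1.1), $\xi(\varepsilon/20)\le2\cdot20^\alpha\xi(\varepsilon)$. So (1.3) gives (1.2) when $(\log4)^{K-1}=24\cdot20^\alpha$. $\square$

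Talagrand's proof alternates two reductions, one of the number of points and one of the size of the functions. The proof in [9] is much simpler. It uses a small deviation lemma to build a separating tree, discretizes the values, and counts shattered patterns. The count involves the number of points, which is then reduced by random selection and Bernstein's inequality. This leaves an implicit inequality for the entropy, which is solved at the end. The earlier argument of [8], which gives a squared logarithm, also proceeds by selection, discretization and a recursive count; see [4] for $L_1$. Recently Alon, Hanneke, Moran and Waknine [3] reached the optimal covering radius, with a cubed logarithm, using sample compression and $\varepsilon$-nets.

The proof below has no selection of points, discretization, tree or induction, and quotes nothing beyond the inequalities of Jensen and Minkowski. We form the generating function $Z(B)$ of the probabilities that a set $B$ of functions shatters $k$ random points at random levels. We take the subset $B$ that minimizes $Z(B)/\sqrt{\operatorname{card}B}$. An integration over the level then shows that the elements of $B$ are close together on average.

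Several ingredients have a history. Comparing what a class shatters with what two of its parts shatter goes back to Pajor [10] and, with levels, to Alon, Ben-David, Cesa-Bianchi and Haussler [2]. The square root of the cardinality comes from [9]; see also [11], Lemma 3.3. That a randomly placed gap rarely catches a given value is used in [13], Lemma 3.2. Probabilities of shattering random points appear in Hanneke's work on active learning [6]. For classes of sets, Hanneke and Shaeiri [7] use weighted shattering, and their method recovers Haussler's packing bound up to a factor of three in the exponent. A related weighted count appears in [14]. Thus we do not claim the idea of weighting. Our contribution is to combine it with the extremal choice of $B$ and the integration in Proposition 2.2, which together handle the gap between the levels $h$ and $h+t$.

A short additional argument, not needed for Theorems 1.2 and 1.3, takes all scales into account.

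THEOREM 1.4. *There is a universal constant $L$ such that, for every nonempty class $\mathcal F$, bounded or not, and every $\varepsilon>0$,*

$$\log D(\varepsilon,\mathcal F)\le L\int_{\varepsilon/L}^\infty S_{\mathcal F}(t)\,\frac{dt}{t}.\tag{1.4}$$

If $S_{\mathcal F}\le\xi$ and (1.1) holds, the integral is at most $2\alpha\,\xi(\varepsilon/L)\le4\alpha L^\alpha\xi(\varepsilon)$. The logarithmic factor in (1.2) can therefore be replaced by a constant depending on $\alpha$, a fact due to Rudelson and Vershynin [11]. We have not seen (1.4) itself stated. The idea of iterating an $L_p$ estimate over scales is from [11], and successive recentering is also used in [1, 3].

**2. The reduction argument.** Fix a finitely supported probability $\gamma$, replace $\Omega$ by its support, and write $\|\cdot\|_q$ for the norm of $L_q(\gamma)$. Fix also $0<t\le1$.

A *cut* is a pair $c=(x,h)\in\Omega\times[0,1]$. We give the set of cuts the probability $\mu$ that is the product of $\gamma$ and Lebesgue measure. For a finite set $B$ of functions from $\Omega$ to $[0,1]$, the two sides of $c$ are

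$$B_c^-=\{f\in B;\ f(x)\le h\},\qquad B_c^+=\{f\in B;\ f(x)\ge h+t\}.$$

When $B$ is nonempty we put $p^\pm(c)=\operatorname{card}B_c^\pm/\operatorname{card}B$ and, with $u_+=\max(u,0)$,

$$\Phi(B)=\int\big(\sqrt{p^-}+\sqrt{p^+}-1\big)_+\,d\mu .$$

This number measures how well a random cut splits $B$. Our first principle finds a large subset that is hard to split. The second shows that such a subset is concentrated. Both are proved in Section 3.

PROPOSITION 2.1. *Let $A$ be a finite nonempty set of functions from $\Omega$ to $[0,1]$, let $d=S_A(t)$, and let $0<\delta\le1$. There is a nonempty $B\subset A$ with*

$$\Phi(B)\le\delta,\qquad\operatorname{card}A\le(e/\delta)^{2d}\operatorname{card}B.$$

PROPOSITION 2.2. *Let $B$ be a finite nonempty set of functions from $\Omega$ to $[0,1]$ with $\Phi(B)\le t^2$. If $f,g$ are independent and uniformly distributed on $B$, then $E\|f-g\|_2^2\le144t^2$.*

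PROOF OF THEOREM 1.3. After subtracting the pointwise infimum of $\mathcal F$ and dividing by $\Delta$, we may suppose that $\Delta=1$ and that all values lie in $[0,1]$. Let $A\subset\mathcal F$ be finite, nonempty and $\varepsilon$-separated for $\gamma$. Take $t=\varepsilon/20$ and $\delta=t^2$, and let $B$ be given by Proposition 2.1.

If $B$ had at least two elements, we would have $E\|f-g\|_2^2\ge\varepsilon^2/2=200t^2$, contrary to Proposition 2.2. Hence $\operatorname{card}B=1$, and

$$\operatorname{card}A\le(400e/\varepsilon^2)^{2d}\le(40/\varepsilon)^{4d},\qquad d\le S_{\mathcal F}(\varepsilon/20).\qquad\square$$

**3. Proof of the two principles.**

PROOF OF PROPOSITION 2.1. If $d=0$, every cut has an empty side, so $\Phi(A)=0$ and we take $B=A$. Assume $d\ge1$.

Say that $B\subset A$ *shatters* the sequence of cuts $c_i=(x_i,h_i)$, $i\le k$, if $B\cap B_{c_1}^{\pm}\cap\dots\cap B_{c_k}^{\pm}$ is nonempty for each of the $2^k$ choices of signs. For $k=0$ this means that $B\ne\emptyset$. The points of a shattered sequence are distinct, since $x_i=x_j$ and $h_i\le h_j$ force $B_{c_i}^-\cap B_{c_j}^+=\emptyset$. Hence its length is at most $d$.

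Let $P_k(B)$ be the probability that $B$ shatters $k$ independent cuts of law $\mu$. Put $\lambda=d/\delta$ and

$$Z(B)=\sum_{k\ge0}\frac{\lambda^k}{k!}P_k(B).$$

Only the terms $k\le d$ contribute, so for nonempty $B$,

$$1\le Z(B)\le\delta^{-d}\sum_{k\le d}\frac{d^k}{k!}\le(e/\delta)^d.\tag{3.1}$$

Fix a cut $c$. If one of $B_c^-,B_c^+$ shatters $(c_1,\dots,c_k)$, so does $B$. If both do, then $B$ shatters $(c,c_1,\dots,c_k)$. Therefore

$$P_k(B_c^-)+P_k(B_c^+)-P_k(B)\le\mu^{\otimes k}\{(c_1,\dots,c_k);\ B\text{ shatters }(c,c_1,\dots,c_k)\}.$$

The right-hand side is nonnegative, and its integral in $c$ is $P_{k+1}(B)$. Multiplying by $\lambda^k/k!$, summing and integrating, we get

$$\begin{aligned}\int\big(Z(B_c^-)+Z(B_c^+)-Z(B)\big)_+\,d\mu(c)&\le\sum_{k\ge0}\frac{\lambda^k}{k!}P_{k+1}(B)\\&=\sum_{k\le d}\frac k\lambda\,\frac{\lambda^k}{k!}P_k(B)\le\delta Z(B).\end{aligned}\tag{3.2}$$

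Now choose a nonempty $B\subset A$ that minimizes $Z(B)/\sqrt{\operatorname{card}B}$. Then $Z(B_c^\pm)\ge\sqrt{p^\pm(c)}\,Z(B)$ for every cut $c$, so (3.2) gives $\Phi(B)\le\delta$. Comparing $B$ with $A$ and using (3.1),

$$\frac{\operatorname{card}A}{\operatorname{card}B}\le\Big(\frac{Z(A)}{Z(B)}\Big)^2\le(e/\delta)^{2d}.\qquad\square$$

PROOF OF PROPOSITION 2.2. Let $r=1-p^--p^+$, so that

$$r(x,h)=P\big(f(x)-t<h<f(x)\big),\qquad(p^-p^+)(x,h)=P\big(f(x)\le h\le g(x)-t\big).$$

For $0\le p\le1$ we have $\sqrt p-p=\sqrt p\,(1-p)/(1+\sqrt p)\ge p(1-p)/2$. Since $p^-+p^+\le1$, this gives $\sqrt{p^-}+\sqrt{p^+}-1\ge p^-p^+-r$. Thus for any measurable weight $0\le w\le1$ on the cuts,

$$\int w\,p^-p^+\,d\mu\le\int w\,r\,d\mu+\Phi(B).\tag{3.3}$$

Take $w(x,h)=|h-m(x)|$, where $m=Ef$, and put $\rho=(E\|f-g\|_2^2)^{1/2}$. The integral of $w(x,\cdot)$ over an interval of length $a$ is at least $a^2/4$. By the symmetry between $f$ and $g$ and Minkowski's inequality,

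$$\int w\,p^-p^+\,d\mu\ge\frac14E\int(g-f-t)_+^2\,d\gamma=\frac18E\int(|f-g|-t)_+^2\,d\gamma\ge\frac18(\rho-t)_+^2.\tag{3.4}$$

For $f(x)-t<h<f(x)$ we have $w(x,h)\le|f(x)-m(x)|+t$. So, by Jensen's inequality,

$$\int w\,r\,d\mu\le t\,E\int(|f-m|+t)\,d\gamma\le t(\rho+t).\tag{3.5}$$

Hence $(\rho-t)_+^2\le8t(\rho+2t)$, which forces $\rho\le12t$. $\square$

This completes the proof of Theorems 1.2 and 1.3.

**4. Summing over the scales.** For Theorem 1.4 we replace the weight $w$ by its cube, which gives concentration in $L_4$.

LEMMA 4.1. *Let $A$ be a finite nonempty set of functions from $\Omega$ to $[-R,R]$, and let $0<t\le R$. There are a function $m$ and a subset $A'\subset A$ such that $\|f-m\|_4\le100t$ for all $f\in A'$, and*

$$\operatorname{card}A\le(4R/t)^{8S_A(t)}\operatorname{card}A'.$$

PROOF. Let $d=S_A(t)$. If $d=0$, any two elements of $A$ differ by less than $t$ everywhere, and we take $A'=A$ and any $m\in A$. Suppose $d\ge1$. After scaling and translating we may assume that $2R=1$ and that the values lie in $[0,1]$.

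Let $B$ be given by Proposition 2.1 with $\delta=t^4$. Let $f,g$ be independent and uniform on $B$, and put $m=Ef$ and $\rho=(E\|f-g\|_4^4)^{1/4}$. By Jensen's inequality, $E\|f-m\|_4^4\le\rho^4$.

We use (3.3) with $w(x,h)=|h-m(x)|^3$, whose integral over an interval of length $a$ is at least $a^4/32$. As in (3.4) and (3.5),

$$\frac1{64}(\rho-t)_+^4\le\int w\,p^-p^+\,d\mu\le t\,E\int(|f-m|+t)^3\,d\gamma+t^4\le t(\rho+t)^3+t^4 .$$

This forces $\rho\le80t$. By Markov's inequality, the set $A'=\{f\in B;\ \|f-m\|_4\le100t\}$ contains at least half of $B$. Finally, $2(e/t^4)^{2d}\le(2/t)^{8d}$. $\square$

PROOF OF THEOREM 1.4. By scaling we may take $\varepsilon=10^5$. Let $A\subset\mathcal F$ be finite, nonempty and $\varepsilon$-separated for $\gamma$, and restrict all functions to the support of $\gamma$. For $j\ge0$ put

$$t_j=2^{2^j},\qquad R_j=t_j^3,\qquad T_j(u)=\max(-R_j,\min(u,R_j)).$$

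Subtracting a fixed function from a class does not change its shattering function. Composing with $T_j$ does not increase it. Indeed, the levels of a set $t$-shattered by the truncated class satisfy $-R_j\le h<h+t\le R_j$. For such levels, $T_j(u)\le h$ implies $u\le h$, and $T_j(u)\ge h+t$ implies $u\ge h+t$.

Choose $n$ such that the elements of $A$ are bounded by $R_n$, and set $A_n=A$. For $j=n-1,\dots,0$ we construct a set $A_j$ of functions bounded by $R_j$, with $S_{A_j}\le S_{\mathcal F}$. Apply Lemma 4.1 to $A_{j+1}$, with $t=t_j$ and $R=R_{j+1}=t_j^6$, to obtain $m$ and $A'$. Then set

$$A_j=\{T_j(f-m);\ f\in A'\}.$$

Since $|u-T_j(u)|\le u^2/R_j$, each $f\in A'$ satisfies

$$\|(f-m)-T_j(f-m)\|_2\le\|f-m\|_4^2/R_j\le10^4/t_j .$$

So this step reduces mutual distances by at most $2\cdot10^4/t_j$. As $\sum_j1/t_j<1$, these distances stay above $8\cdot10^4$ throughout. In particular $\operatorname{card}A_j=\operatorname{card}A'$, and

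$$\log\frac{\operatorname{card}A_{j+1}}{\operatorname{card}A_j}\le8S_{\mathcal F}(t_j)\log(4t_j^5)\le56\,S_{\mathcal F}(t_j)\log t_j\le112\int_{\sqrt{t_j}}^{t_j}S_{\mathcal F}(t)\,\frac{dt}t .$$

The elements of $A_0$ are bounded by $R_0=8$, so $A_0$ has only one element. The intervals $(\sqrt{t_j},t_j]$ are disjoint and lie in $(1,\infty)$. Summing over $j$ gives (1.4) with $L=10^5$. $\square$

Apart from the constants, (1.4) is attained by every box $\mathcal F=\prod_{i\le n}[0,a_i]$, viewed as a class of functions on $\{1,\dots,n\}$. Here $S_{\mathcal F}(t)=\operatorname{card}\{i;\ a_i\ge t\}$. Suppose that $I=\{i;\ a_i\ge5\varepsilon\}$ has $k\ge1$ elements, and let $\gamma$ be uniform on $I$. A ball of radius $\varepsilon$ in $L_2(\gamma)$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^k\le(5\varepsilon)^k$ in $\mathbb R^I$. The balls centered at a maximal $\varepsilon$-separated set cover $\prod_{i\in I}[0,a_i]$, so

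$$\log D(\varepsilon,\mathcal F)\ge\sum_{i\in I}\log\frac{a_i}{5\varepsilon}=\int_{5\varepsilon}^\infty S_{\mathcal F}(t)\,\frac{dt}t .$$
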